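# Modified Orbital Branching and Orbitopes: A Short Proof for the Minimum Row-Index Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified orbital branching is a symmetry-breaking method of Ostrowski, Anjos and Vannelli. Their main theorem concerns problems whose solutions are 0/1 matrices with interchangeable columns. If the rows are branched on in order, variables are fixed only by branching, and only infeasible nodes are pruned, then the method finds exactly the feasible matrices with lexicographically nonincreasing columns. We give a short, direct proof of this theorem. The original argument first establishes the validity of the branching disjunction by constructing permutations, and then counts isomorphism classes. Ours needs neither step. We also give a brief separate proof of validity, and derive a sharp bound on the size of the enumeration tree.

## 1 Introduction

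A branch-and-bound search on a symmetric integer program may spend most of its time on equivalent subproblems, as the examples of Jeroslow [3] show. Isomorphism pruning [6] and orbital branching [8] address this difficulty for arbitrary symmetry groups. When the solutions are 0/1 matrices with interchangeable columns, a more specific remedy is to keep only the matrices whose columns are sorted. This idea leads to orbitopes [5] and orbitopal fixing [1, 4].

Ostrowski, Anjos and Vannelli [7, Theorem 4.1] connected the two approaches. They showed that modified orbital branching, applied to the rows in order, enumerates precisely the sorted feasible matrices. Their proof has three stages:

1. A permutation, built one exchange at a time, moves a solution of a subproblem into one of its children.
2. Every isomorphism class therefore keeps a representative, which gives a lower bound on the number of solutions found.
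3. An unsorted solution is ruled out by contradiction at a suitably chosen ancestor of its leaf. Comparing cardinalities then gives the result.

This is the only proof known to us. Bendotti, Fouilhoux and Rottner [1, Theorem 5] and van Doornmalen and Hojny [2, Theorem 8] prove related results for trees in which lexicographic constraints are enforced at the nodes. To apply those results here, one would still have to show that branching alone enforces the constraints.

The proof in this paper rests on one observation. Cut each row into blocks, according to which columns agree above it. A matrix is sorted exactly when every block reads $1\cdots1\,0\cdots0$, and the search fills every block with ones from the left and zeros from the right. Both inclusions can be read off from this. In particular, a sorted solution passes down the tree unchanged, so nothing has to be permuted or counted.

The ingredients have precedents. Blocks of columns with a common prefix are a standard device for computing canonical forms of matrices; see, e.g., [9, Section 2.3]. Checking that a reduction retains lexicographic representatives is a familiar way to justify it [2, 4, 6]. The fact that zeros spread to the right and ones to the left also drives stage 3 above, and [7, Example 3.1] notes the link with ordering constraints for Jeroslow's problem. Our contribution is the shorter argument.

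Section 2 sets up notation, and Section 3 recalls the branching disjunction. Section 4 proves the main theorem, and then treats the size of the tree and a more flexible branching rule. Section 5 gives closing remarks. No result from the literature is used in any proof.

## 2 Symmetry and Branching

### 2.1 Subproblems and Their Symmetries

Let $\mathcal F$ be the feasible set of a mixed-integer program. A node $a$ of the branch-and-bound tree *fixes* some binary variables to zero or one, and the others are *free*. We write $\mathcal F^a$ for the set of points of $\mathcal F$ that agree with these fixings.

The symmetry group $\mathcal G^a$ consists of the permutations of the variables that map $\mathcal F^a$ to itself and preserve the objective value on it. The *orbit* of a variable under a group is the set of variables to which the group can send it.

### 2.2 Branching on an Orbit

Given an orbit $O=\{y_1,\dots,y_s\}$ of free binary variables, orbital branching [8] uses the disjunction

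$$y_1=1\quad\vee\quad y_1=\dots=y_s=0. \tag{1}$$

## 3 The Modified Disjunction

Modified orbital branching [7] chooses any $b\in\{1,\dots,s\}$ and replaces (1) by

$$y_1=\dots=y_b=1\quad\vee\quad y_b=\dots=y_s=0. \tag{2}$$

The two sides define the left child $l$ and the right child $r$. The validity of (2) is Theorem 3.1 of [7]. Our proof of the main theorem does not use it, and we include it for completeness.

**Theorem 3.1** *Suppose that every permutation of $O$ is induced by an element of $\mathcal G^a$. Then for each $x\in\mathcal F^a$ there is a $\pi\in\mathcal G^a$ with $\pi(x)\in\mathcal F^l\cup\mathcal F^r$.*

**Proof:** Choose $\pi$ so that $\pi(x)$ has $y_1\ge\dots\ge y_s$. Then $\pi(x)$ lies in $\mathcal F^l$ if $y_b=1$, and in $\mathcal F^r$ if $y_b=0$. □

## 4 Modified Orbital Branching and Full Orbitopes

Let $\mathcal P(m,n)$ be the set of $m\times n$ 0/1 matrices. Let $\mathcal P_O(m,n)$ consist of those in which column $j$ is lexicographically at least column $k$ whenever $j<k$. Its convex hull is the *full orbitope*.

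As in [7, Section 4], the symmetries used at a node are the permutations of columns that carry identical fixings. The orbit of a free variable $x_{i,j}$ is thus

$$O_{i,j}=\{x_{i,k} : \text{columns } j \text{ and } k \text{ are fixed in the same rows, to the same values}\}, \tag{3}$$

listed by increasing $k$. This definition makes sense for any $\mathcal F\subseteq\mathcal P(m,n)$.

The search starts with all variables free and fixes variables only by branching. A node $a$ may be pruned only if $\mathcal F^a=\emptyset$. Every unpruned node with a free variable is split according to the *minimum row-index rule*: choose a free $x_{i,j}$ in the first row that is not completely fixed, and apply (2) to $O_{i,j}$. Both children fix at least one more variable, so the tree is finite. Let $\mathcal C$ be the set of feasible matrices found at nodes where all $mn$ variables are fixed.

**Theorem 4.1** *For every $\mathcal F\subseteq\mathcal P(m,n)$, and for all choices of $j$ and $b$ at the nodes of this search,*

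$$\mathcal C=\mathcal F\cap\mathcal P_O(m,n).$$

**Proof:** Partition each row of a matrix $x$ into *blocks*, putting two positions in the same block when their columns agree in all earlier rows. Two columns are out of order exactly when they read $0,1$ in the first row where they differ. Hence

$$x\in\mathcal P_O(m,n)\iff\text{every block of $x$ is nonincreasing from left to right.} \tag{4}$$

When a node $a$ branches in row $i$, all earlier rows are fixed and all later rows are still free. By (3), two free variables of row $i$ then share an orbit exactly when their columns agree above row $i$. So, for every $x\in\mathcal F^a$,

$$\text{the branching orbit at $a$ consists of the free positions of one block of $x$.} \tag{5}$$

Let $x\in\mathcal C$. By (2) and (5), each branching on the path to $x$ writes ones into the leftmost free positions of a block, or zeros into the rightmost. A block filled in this way has all its ones before its zeros. Thus $x\in\mathcal F\cap\mathcal P_O(m,n)$ by (4).

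Conversely, let $x\in\mathcal F\cap\mathcal P_O(m,n)$. At any branching node containing $x$, (4) and (5) give $y_1\ge\dots\ge y_s$ on the orbit. So $x$ lies in the left child if $y_b=1$, and in the right child if $y_b=0$. A node containing $x$ is never pruned, so $x$ descends from the root to a node where all variables are fixed. Thus $x\in\mathcal C$. □

Taking $\mathcal F$ to be the feasible set of a program that is invariant under column permutations gives Theorem 4.1 of [7].

**Example 4.1** *Write $*$ for a free variable, and consider the node*

$$\left(\begin{array}{cccc|cc}1&1&1&1&0&0\\ 1&*&*&0&*&*\\ *&*&*&*&*&*\end{array}\right).$$

*The bar separates the two blocks of row 2. The eligible orbits are their free parts, $\{x_{2,2},x_{2,3}\}$ and $\{x_{2,5},x_{2,6}\}$. Branching on the first with $b=1$ turns its block into $(1,1,*,0)$ or $(1,0,0,0)$. The three nonincreasing completions of the block survive, and $(1,0,1,0)$ is discarded.*

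### 4.1 The Size of the Enumeration Tree

For fixed $m$, the tree has polynomially many nodes in $n$. The bound given in [7, Section 4.1] is $mn\binom{n+2^m}{2^m}$. Applying the same multiset count to the leaves alone gives the exact worst case.

**Corollary 4.1** *The tree in Theorem 4.1 has at most $2\binom{n+2^m-1}{n}-1$ nodes, with equality when $\mathcal F=\mathcal P(m,n)$.*

**Proof:** Continuing to branch below the pruned nodes extends the tree to one for $\mathcal F=\mathcal P(m,n)$, so it suffices to treat that case. Sibling nodes disagree on $y_b$, so distinct leaves carry distinct matrices. By Theorem 4.1, the leaves correspond to the elements of $\mathcal P_O(m,n)$, that is, to the multisets of $n$ vectors from $\{0,1\}^m$. There are $L=\binom{n+2^m-1}{n}$ of these. Every internal node has two children, so the tree has $2L-1$ nodes. □

### 4.2 Choosing the Rows in Any Order

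The *minimum row-rank rule* of [7, Section 4.3] requires only that a row, once begun, be completed before another is begun. Different paths may take the rows in different orders, so the solutions found need not be sorted. The next statement gives Corollary 4.1 of [7], which appears there without a separate proof.

**Theorem 4.2** *Let $\mathcal F\subseteq\mathcal P(m,n)$ be invariant under column permutations, and run the search above with the minimum row-rank rule. Then $\mathcal C$ contains exactly one matrix from each class of $\mathcal F$ under column permutations. In particular, $|\mathcal C|=|\mathcal F\cap\mathcal P_O(m,n)|$.*

**Proof:** Let node $a$ branch in row $i$, and let $J$ be the set of columns of its branching orbit. These columns carry identical fixings, so permuting them preserves $\mathcal F^a$. Putting their entries in row $i$ in nonincreasing order moves any $x\in\mathcal F^a$ into a child. Repeating this down the tree shows that every class meets $\mathcal C$.

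At $a$, each row other than $i$ is completely fixed or completely free. Let $u$ be the common restriction of the columns in $J$ to the completely fixed rows. Let $N(x)$ count the columns of $x$ that equal $u$ on those rows and have a one in row $i$. This number is unchanged by column permutations.

By (3), a column outside $J$ with restriction $u$ already has its entry in row $i$ fixed. Hence $N=c+y_1+\dots+y_s$ on $\mathcal F^a$, for a constant $c$. It follows that $N\ge c+b$ in the left child and $N\le c+b-1$ in the right child, so no class meets both children. Applying this at the last common ancestor of two leaves proves uniqueness.

Finally, each class contains exactly one sorted matrix, which gives the count. □

## 5 Conclusion

Under the minimum row-index rule, modified orbital branching searches each block for the point where its ones end and its zeros begin. Sorted matrices are exactly those in which every block has such a point. This yields the enumeration theorem of Ostrowski, Anjos and Vannelli directly, without a validity theorem or a count of isomorphism classes.
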